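# Linear Time-Invariant Boundary Control of Reaction-Advection-Diffusion Systems with Unknown Couplings: An Exact Criterion for Analytic or Diagonal Diffusion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping stabilizes coupled reaction-advection-diffusion systems with ordered diffusivities, provided that all coefficients are known. We ask when one linear time-invariant controller can stabilize every plant whose advection and reaction matrices lie in a given, arbitrarily large ball of $L^2$. All states have Dirichlet actuation at one end, and there are point sensors at the other end and possibly at finitely many interior points. The diffusion matrix is known, and is either real-analytic (cross-diffusion is allowed) or diagonal and $C^1$. We prove that such controllers exist for every ball if and only if the diffusion matrix is $C^2$-diagonalizable over the reals, with eigenvalues that do not coincide on any interval and cross only at sensors. For constant diffusion, this is strict hyperbolicity of the associated wave system. When the condition holds, an explicit finite-dimensional controller gives any prescribed decay rate in $L^2$ and $H^1$, and it is decentralized if the diffusion is diagonal. When it fails, a topological obstruction excludes controllers of finite or infinite order once the ball is large enough.

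## I. Introduction

In [1], Vazquez and Krstic extended the backstepping design of [2] to $n$ coupled parabolic equations with advection and spatially-varying coefficients. Using the square root of the diffusion matrix, they reduced the kernel equations to those of a first-order hyperbolic system [3]. Their controller needs the full state and all $2n^2$ advection and reaction coefficients. The diffusion matrix is taken diagonal with strictly ordered entries, and strictness is presented as a matter of convenience.

In this paper we show that ordering, and the hyperbolic structure behind it, decide what can be done when the couplings are *unknown*. Under the ordering assumption of [1], $n$ independent scalar filters, each driven by one boundary measurement, stabilize all plants with couplings of a given size at any given rate. Conversely, consider a diffusion matrix that is analytic or diagonal. Then each of the following makes linear time-invariant stabilization impossible for large uncertainty: a non-real eigenvalue, a Jordan block at even one point, two diffusivities that coincide on an interval, or a crossing without a sensor. For these diffusion matrices we obtain a necessary and sufficient condition. In particular, equal diffusivities, the easiest case for backstepping, are on the impossible side.

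For known coefficients, many designs are available. Backstepping has been extended to integral terms and mixed boundary conditions [4] and to output feedback [5]. Other approaches use modal decompositions [6], [7] or feedback equivalence [8]. Model-based controllers can tolerate sufficiently small perturbations [9], while large uncertainty is usually handled by nonlinear adaptive laws [10]. We are not aware of an earlier characterization of the coupled systems for which a fixed linear controller can handle any bounded uncertainty.

Several of our tools are classical. High-gain stabilization of families of minimum-phase plants with finite relative degree is studied in [11]–[13]. For $n=1$ our condition is void, and the design adapts that idea to infinite relative degree. Our subject is $n\ge2$, where the plant can be exponentially ill-conditioned at high frequency. We close the loops one at a time along nested principal minors, as in [14], [15], and estimate the minors with exterior powers, as in [16]. The converse starts from the real-axis sign argument familiar in simultaneous stabilization [17], and combines it with the fundamental group of $GL_n(\mathbb R)$. It also uses Kato's reduction process [18] and a rescaling of the kind used for weakly hyperbolic equations [19].

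Section II states the problem and the results. Section III analyzes the controller, and Section IV proves the converse. Section V contains closing remarks.

## II. Coupled Reaction-Advection-Diffusion Systems with Unknown Couplings

Consider, for $x\in[0,1]$ and $u\in\mathbb R^n$,

$$u_t=\partial_x(\Sigma(x)u_x)+\Phi(x)u_x+\Lambda(x)u,\qquad u(0,t)=0,\quad u(1,t)=U(t).\tag{1}$$

Throughout, $\Sigma$ is a known real $C^1$ matrix whose eigenvalues have positive real part. We write $\mathcal P(M)$ for the convex set of plants with real $\Phi,\Lambda$ such that $\|\Phi\|_{L^2},\|\Lambda\|_{L^2}\le M$.

Fix points $0=x_0<x_1<\dots<x_p=1$. The *sensors* are at $x_0,\dots,x_{p-1}$, and the open intervals $(x_{j-1},x_j)$ are the *cells*. The measurement $Y(t)$ collects $u(x_j,t)$ and $u_x(x_j,t)$ for $j<p$. For $p=1$ it reduces to $u_x(0,t)$.

By a *linear controller* we mean a relation $P(s)U=Q(s)Y$ in the Laplace domain. The matrices $P$ (of size $n\times n$) and $Q$ are bounded and holomorphic in $\operatorname{Re}s>0$ and real for real $s$, and $P(s)^{-1}$ is bounded for large real $s$. Every proper finite-dimensional controller has this form, by left coprime factorization [17]. Delays and infinite-dimensional dynamics are also allowed.

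Let $\varphi(x,s)$ be the matrix solution of

$$(\Sigma\varphi')'+\Phi\varphi'+\Lambda\varphi=s\varphi,\qquad\varphi(0)=0,\quad\varphi'(0)=I,\tag{2}$$

and let $Y[\varphi]$ be the matrix of its sensor readings. The *closed-loop poles* in $\operatorname{Re}s>0$ are the zeros of $\det\Xi$, where

$$\Xi(s)=P(s)\varphi(1,s)-Q(s)Y[\varphi(\cdot,s)].\tag{3}$$

At a pole, some nonzero solution $e^{st}\varphi(x,s)y$ of the plant satisfies the controller relation.

The relevant condition is the following.

**(H)** *There is a real invertible matrix $T\in C^2([0,1])$ with $T^{-1}\Sigma T=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$. For $i\ne l$, the difference $\epsilon_i-\epsilon_l$ does not vanish on any interval and does not take both signs in one cell.*

Our main result is stated next.

**Theorem 1.** *Let $\Sigma$ be real-analytic on $[0,1]$, or diagonal. The following are equivalent.*

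*(a) For every $M>0$ there is a linear controller such that no plant in $\mathcal P(M)$ has a closed-loop pole in $\operatorname{Re}s>0$.*

*(b) For every $M,\omega>0$ there are a finite-dimensional controller $\dot\eta=A_c\eta+B_cY$, $U=C_c\eta$, with $A_c$ Hurwitz, and a constant $K_*$ such that, for every plant in $\mathcal P(M)$, the closed loop is well posed and*

$$\|u(\cdot,t)\|_{L^2}+|\eta(t)|\le K_*e^{-\omega t}\big(\|u_0\|_{L^2}+|\eta_0|\big).\tag{4}$$

*(c) Condition (H) holds.*

Some special cases show what the criterion says.

- For constant $\Sigma$, (H) means $n$ distinct real eigenvalues, that is, strict hyperbolicity of $u_{tt}=\Sigma u_{xx}$. Interior sensors then make no difference.
- For symmetric analytic $\Sigma$, an analytic $T$ always exists [18, Ch. II, §6]. The condition requires that no two eigenvalue branches be identical, and that there be a sensor wherever two of them change order.
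- The matrix $\operatorname{diag}(1,1+(x-\frac12)^2)$ satisfies (H). If its upper right entry is changed to any nonzero constant, the eigenvalues stay the same, but (H) fails for every choice of sensors.

The controller in (b) is explicit. Under (H), the $\epsilon_i$ are totally ordered in each cell. Define, for $l\ge1$,

$$\ell_{ij}=\int_{x_{j-1}}^{x_j}\frac{dx}{\sqrt{\epsilon_i(x)}},\qquad z_{i1l}=\frac{\pi^2l^2}{\ell_{i1}^2},\qquad z_{ijl}=\frac{\pi^2(l-\frac12)^2}{\ell_{ij}^2}\quad(j\ge2).$$

Given an integer $m$, assign the values $m,m^6,m^{36},\dots$ to the $np$ parameters $m_{ij}$. Proceed cell by cell from the left, and within each cell from the smallest diffusivity to the largest. Let $C_j=\operatorname{diag}(c_{1j},\dots,c_{nj})$, where

$$c_{ij}(s)=\frac{m_{ij}^4}{s}\Big(1+\frac{m_{ij}^2}{s}\Big)^{m_{ij}}\prod_{l=1}^{m_{ij}^5}\frac{1+s/z_{ijl}}{1+s/m_{ij}^{10}}.\tag{5}$$

With $\sigma=\omega+2$, the control law is

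$$\begin{aligned}\zeta_0&=T(0)^{-1}u_x(0,\cdot),\\ \zeta_j&=T(x_j)^{-1}u(x_j,\cdot)+C_j(s+\sigma)\zeta_{j-1},\qquad1\le j<p,\\ U&=-T(1)\,C_p(s+\sigma)\zeta_{p-1}.\end{aligned}\tag{6}$$

It is strictly proper. We realize it as a cascade, so that the spectrum of $A_c$ lies in $(-\infty,-\sigma]$. In the setting of [1] one can take $T=I$ and $p=1$, and (6) becomes $U_i=-c_{i1}(s+\sigma)\,\partial_xu_i(0,\cdot)$.

**Theorem 2.** *Assume (H), with $\Sigma$ not necessarily analytic or diagonal, and let $M>0$. There is $m_0$, depending only on $\Sigma$, $T$, the sensors and $M$, such that (6) has the properties in (b) for every $\omega>0$ and every integer $m\ge m_0(\omega+2)$. Estimate (4) also holds in the $H^1$ norm for $u_0\in H^1$ with $u_0(0)=0$ and $u_0(1)=C_c\eta_0$.*

**Theorem 3.** *Let $\Sigma$ be real-analytic or diagonal, and suppose that (H) fails. There is $M$ such that, for every linear controller, some plant in $\mathcal P(M)$ has a real positive closed-loop pole.*

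These results give (c)⇒(b) and (a)⇒(c). For (b)⇒(a), take $P=I$ and $Q=C_c(sI-A_c)^{-1}B_c$; a pole would give a growing solution. It therefore remains to prove Theorems 2 and 3.

## III. Control Law Design and Closed-Loop Stability (Proof of Theorem 2)

### A. Preliminary transformations

The substitution $u=Tv$ gives a system of the form (1) with diffusion $\mathcal E=\operatorname{diag}(\epsilon_i)$ and with advection and reaction matrices

$$T^{-1}(T'\mathcal E+\Sigma T'+\Phi T),\qquad T^{-1}\big((\Sigma T')'+\Phi T'+\Lambda T\big).$$

After enlarging $M$, we may thus assume that $\Sigma$ is diagonal and $T=I$.

In Sections III-A to III-D we replace $(s,\Lambda)$ by $(s+\sigma,\Lambda+\sigma I)$, which leaves (2) unchanged, and work in $\mathbb H=\{\operatorname{Re}s\ge1\}$. Set $k=\sqrt s$, so that $\operatorname{Re}k\ge|k|/\sqrt2$, and $\mu=\Sigma^{-1/2}$. The letters $K,\kappa$ denote positive constants independent of $\omega$, $m$, $s$ and the plant. In particular, $\|\Lambda\|_{L^2}\le K\sigma$.

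When working in cell $j$, we number the states so that $\epsilon_1\ge\dots\ge\epsilon_n$ there, and drop the index $j$. Thus $m_i=m_{i+1}^6$. Define

$$d_i(s)=\prod_{l\ge1}\Big(1+\frac s{z_{il}}\Big),\qquad\Pi_i=d_id_{i+1}\cdots d_n.$$

Then $d_i=\sinh(k\ell_i)/(k\ell_i)$ in the first cell and $d_i=\cosh(k\ell_i)$ in the others. On $\mathbb H$ we have $1\le|d_1|\le\dots\le|d_n|$, and $|d_1|\ge e^{\kappa|k|}$ for large $|k|$.

For a matrix $D$, let $\Delta_i(D)$ be its principal minor on the indices $\{i,\dots,n\}$. We put $\Delta_{n+1}=\Pi_{n+1}=1$.

### B. High-frequency behavior of the plant

Let $\Theta_1=\varphi(x_1,s)$ and $\Theta_j=\varphi(x_j,s)\varphi(x_{j-1},s)^{-1}$ for $j\ge2$. The entries of these matrices depend strongly on the couplings, but their nested minors have a known growth and phase.

**Lemma 1.** *(i) If $\rho\ge\sigma$ and $|s|\le\rho^2$, then $\|\varphi(x,s)\|\le e^{K\rho}$.*

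*(ii) For $s\in\mathbb H$ with $|k|/\sigma$ large, $\Theta_j$ is defined and invertible. Its minors of order $n-i+1$ are bounded by $K|\Pi_i|$, and*

$$\Delta_i(\Theta_j)=(a_i+o(1))\Pi_i,\qquad a_i\in[1/K,K].$$

*Here $o(1)$ tends to zero as $|k|/\sigma\to\infty$, uniformly in $\omega$ and the plant.*

*Proof.* The first-order system for $(\varphi,\Sigma\varphi'/\rho)$ has coefficients of $L^1$ norm at most $K\rho$. Gronwall's inequality gives (i).

For (ii), set $\varphi_\pm=\frac12(\varphi\pm k^{-1}\Sigma^{1/2}\varphi')$. Then (2) becomes

$$\varphi_\pm'=\pm\big[k\mu\varphi_\pm+B(\varphi_+-\varphi_-)+B_1(\varphi_++\varphi_-)\big],$$

with $B=-\frac12\mu(\Phi\mu+(\Sigma^{1/2})')$ and $B_1=-\mu\Lambda/(2k)$. Note that $B$ is real, $\|B\|_{L^2}\le K$, and $\|B_1\|_{L^2}=o(1)$. With $R=\varphi_-\varphi_+^{-1}$ and $B_2=B_1(I+R)-BR$, we obtain

$$\begin{aligned}\varphi_+'&=(k\mu+B+B_2)\varphi_+,&\varphi_+(0)&=\Sigma^{1/2}(0)/(2k),\\ R'&=-k(\mu R+R\mu)-(I+R)(B+B_2),&R(0)&=-I.\end{aligned}\tag{7}$$

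As long as $\|R\|\le2$, variation of constants and the Cauchy–Schwarz inequality give

$$\|R(x)\|\le e^{-\kappa|k|x}+K|k|^{-1/2}.$$

For large $|k|/\sigma$, this bound and the invertibility of $\varphi_+$ therefore persist on $[0,1]$. Consequently $\|B_2\|_{L^1}=o(1)$, and $\varphi(x_j)=(I+o(1))\varphi_+(x_j)$ for $j\ge1$.

Fix a cell and let $W(x)=\varphi_+(x)\varphi_+(x_{j-1})^{-1}$. Put $r=n-i+1$ and $\mathsf I_*=\{i,\dots,n\}$. For a set $\mathsf I$ of $r$ indices, let $\mu_{\mathsf I}=\sum_{l\in\mathsf I}\mu_l$. Let $V$ be the matrix of $r\times r$ minors of $W$, divided by $\exp(k\int_{x_{j-1}}^x\mu_{\mathsf I_*})$. By (7),

$$V'=\big(-k\operatorname{diag}(\mu_{\mathsf I_*}-\mu_{\mathsf I})+B^{[r]}+B_2^{[r]}\big)V,\qquad V(x_{j-1})=I,$$

where $B^{[r]}$ is the additive compound of $B$. Since $\mu_{\mathsf I_*}\ge\mu_{\mathsf I}$, we get $\|V\|\le K$.

Let $v$ be the column of $V$ with index $\mathsf I_*$. If $\mathsf I\ne\mathsf I_*$, then $\mu_{\mathsf I_*}-\mu_{\mathsf I}\ge\mu_i-\mu_{i-1}$. Variation of constants gives

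$$\|v_{\mathsf I}\|_{L^2}^2\le K\iint_{x_{j-1}<\xi<x<x_j}\exp\Big(-2\operatorname{Re}k\int_\xi^x(\mu_i-\mu_{i-1})\Big)\,d\xi\,dx+o(1).$$

By (H), the inner integral is positive whenever $\xi<x$. Hence $\|v_{\mathsf I}\|_{L^2}=o(1)$ by dominated convergence. The remaining component satisfies $v_{\mathsf I_*}'=(\sum_{l\ge i}B_{ll})v_{\mathsf I_*}+f$ with $\|f\|_{L^1}=o(1)$. Thus

$$v_{\mathsf I_*}(x_j)=\exp\Big(\int_{x_{j-1}}^{x_j}\sum_{l\ge i}B_{ll}\Big)+o(1).$$

Finally, $\Theta_1=(I+o(1))W(x_1)\Sigma^{1/2}(0)/(2k)$, and $\Theta_j=(I+o(1))W(x_j)(I+o(1))$ for $j\ge2$. The Cauchy–Binet formula and the expressions for $d_i$ give (ii). ∎

### C. Closing the loops of one cell

We first study the loop gain $g_i=c_i/d_i$.

**Lemma 2.** *Fix $K'\ge1$. For all sufficiently large $m_i$ and all $s\in\mathbb H$:*

*(i) $\log|c_i(s)|\le Km_i^5\log m_i$;*

*(ii) $|g_i(s)|\ge2^{m_i/2}$ if $|s|\le m_i^2$;*

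*(iii) $|g_i(s)+b|\ge|b|/2$ whenever $1/K'\le|b|\le K'$ and $|\arg b|\le\pi/4$.*

*Proof.* We drop the index $i$. Each factor in the product (5) has modulus at most $1+m^{10}/z_1$, which gives (i). Write

$$g=\frac{m^4}s\Big(1+\frac{m^2}s\Big)^mh,\qquad h=\Big(1+\frac s{m^{10}}\Big)^{-m^5}\prod_{l>m^5}\Big(1+\frac s{z_l}\Big)^{-1}.$$

Every factor of $h$ has modulus at most one. Hence $|h|\le1$ and

$$|1-h|\le|s|\Big(m^{-5}+\sum_{l>m^5}z_l^{-1}\Big)\le K|s|m^{-5}.$$

Also $|1+m^2/s|^2\ge1+m^4/|s|^2$. These bounds give (ii).

For (iii), note that $|g|\ge\sqrt m/2$ when $|s|\le m^{7/2}$, and $|g|\le2/\sqrt m$ when $|s|\ge m^{9/2}$. The claim is clear in both ranges. In between, $g=(m^4/s)(1+O(m^{-1/2}))$. The angle between $g$ and $b$ is then at most $5\pi/6$, so $|g+b|\ge|b|/2$. ∎

For $K_0,\rho\ge1$, call a matrix function $D$ on $\mathbb H$ *$(K_0,\rho)$-graded* if it has two properties.

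1. For $|s|\le\rho^2$, we have $\|D(s)\|\le e^{K_0\rho}$.
2. For $|s|\ge\rho^2$ and every $i$, the minors of order $n-i+1$ are bounded by $K_0|\Pi_i|$, and

$$|\Delta_i(D)/\Pi_i|\ge1/K_0,\qquad|\arg(\Delta_i(D)/\Pi_i)|\le\pi/10.$$

**Lemma 3.** *There is $K_1\ge1$, depending only on $K_0$ and $\ell_1,\dots,\ell_n$, with the following property. If $D$ is $(K_0,\rho)$-graded and $m_n\ge K_1\rho$, then $|\det(D+C)|\ge1/K_1$ on $\mathbb H$, where $C=\operatorname{diag}(c_i)$.*

*Proof.* Let $F_i=\Delta_i(D+C)$. We prove by downward induction that $|F_i|\ge\kappa_i|\Pi_i|$, with $\kappa_i=(4K_0^2)^{i-n-1}$. The case $i=n+1$ is trivial.

Let $G_i$ be $F_i$ with $c_i$ replaced by zero. Then $F_i=c_iF_{i+1}+G_i$, that is,

$$\frac{F_i}{\Pi_i}=\frac{F_{i+1}}{\Pi_{i+1}}(g_i+b_i),\qquad b_i=\frac{G_i/\Pi_i}{F_{i+1}/\Pi_{i+1}}.\tag{8}$$

Set $\Gamma_i=\prod_{l>i}(1+\sup_{\mathbb H}|c_l|)$. Since $m_i=m_{i+1}^6$, Lemma 2(i) gives $\log\Gamma_i=o(m_i)$. We expand $G_i$ and $F_{i+1}$ as polynomials in $c_{i+1},\dots,c_n$, whose coefficients are minors of $D$.

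For $|s|\le m_i^2$, the expansion gives

$$|b_i|\le\Gamma_ie^{nK_0\rho}/\kappa_{i+1}\le2^{m_i/2}-1$$

if $K_1$ is large. Hence $|g_i+b_i|\ge1$ by Lemma 2(ii).

For $|s|\ge m_i^2$, every term containing some $c_l$ involves a minor of lower order. Therefore

$$\Big|\frac{G_i-\Delta_i(D)}{\Pi_i}\Big|+\Big|\frac{F_{i+1}-\Delta_{i+1}(D)}{\Pi_{i+1}}\Big|\le\frac{2K_0\Gamma_i}{|d_i|}\le2K_0\Gamma_ie^{-\kappa m_i}.$$

The right side is arbitrarily small for large $K_1$. Then $1/(2K_0^2)\le|b_i|\le2K_0^2$ and $|\arg b_i|\le\pi/4$. Lemma 2(iii) gives $|g_i+b_i|\ge1/(4K_0^2)$.

By (8), the induction is complete. The lemma follows since $|\Pi_1|\ge1$. ∎

### D. Stepping through the cells

Following (6), define $Z_0=I$ and $Z_j=\varphi(x_j,s)+C_j(s)Z_{j-1}$.

**Proposition 1.** *If $m_0$ is large enough and $m\ge m_0\sigma$, then $Z_p(s)$ is invertible for all $s\in\mathbb H$ and all plants in $\mathcal P(M)$.*

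*Proof.* Put $D_j=\varphi(x_j,s)Z_{j-1}^{-1}$, so that $Z_j=(D_j+C_j)Z_{j-1}$. Let $\bar m_j$ be the largest parameter of cell $j$. Let $\rho_1$ be a large fixed multiple of $\sigma$, and let $\rho_{j+1}=\bar m_j^{11/2}$.

We show by induction that $D_j$ is $(K,\rho_j)$-graded and $|\det Z_j|\ge1/K$. The smallest parameter of cell $j$ is $m$ if $j=1$ and $\bar m_{j-1}^6$ otherwise. Its ratio to $\rho_j$ tends to infinity with $m_0$, so at each step the second claim follows from the first by Lemma 3.

The matrix $D_1=\Theta_1$ is graded by Lemma 1. Assume both claims up to $j$. By Lemma 2(i), $\log\sup_{\mathbb H}\|C_l\|=o(\rho_{j+1})$ for $l\le j$, as $m_0\to\infty$.

For $|s|\le\rho_{j+1}^2$, Lemma 1(i) then gives $\|Z_j\|\le e^{K\rho_{j+1}}$. By Cramer's rule, a bound of the same form holds for $Z_j^{-1}$, and hence for $D_{j+1}$.

For $|s|\ge\rho_{j+1}^2$, we have

$$D_{j+1}=\Theta_{j+1}(I+C_jD_j^{-1})^{-1}.$$

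Since $D_j$ is graded, Cramer's rule gives $\|D_j^{-1}\|\le K/|d_1|\le Ke^{-\kappa\rho_{j+1}}$. Thus $C_jD_j^{-1}\to0$ uniformly as $m_0\to\infty$. Lemma 1(ii) and the Cauchy–Binet formula show that $D_{j+1}$ is graded. ∎

### E. Proof of Theorem 2

We undo the shift and fix the controller. Constants may now depend on it, but not on the plant.

Let $w=u-xC_c\eta$, which vanishes at both ends, and let $d=\dim\eta$. In the variables $(w,\eta)\in L^2\times\mathbb C^d$, the closed-loop operator is

$$\mathcal A=\operatorname{diag}(\partial_x\Sigma\partial_x,0)+\mathcal B,\qquad\operatorname{dom}\mathcal A=(H^2\cap H_0^1)\times\mathbb C^d.$$

The first term is self-adjoint and nonpositive, with compact resolvent. For every $\varepsilon>0$, the second satisfies

$$\|\mathcal B(w,\eta)\|\le K(\|w\|_{C^1}+|\eta|)\le\varepsilon\|w\|_{H^2}+K_\varepsilon\|(w,\eta)\|.\tag{9}$$

A Neumann series gives $r_0\ge2(\omega+1)$ such that $(s-\mathcal A)^{-1}$ exists, is compact, and has norm at most $K/|s|$ for $|s|\ge r_0$ and $|\arg s|\le3\pi/4$. Hence $\mathcal A$ generates an analytic semigroup [20, Ch. 2], and its spectrum consists of eigenvalues.

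Consider an eigenvector whose eigenvalue has $\operatorname{Re}s\ge-\omega-1$. It has $u=\varphi(\cdot,s)y$ and $\eta=(sI-A_c)^{-1}B_cY$. The boundary condition at $x=1$ reads $Z_p(s+\sigma)y=0$. Proposition 1 gives $y=0$, so no such eigenvector exists.

The resolvent is bounded on $\{\operatorname{Re}s\ge-\omega-1,\ |s|\le r_0\}$ uniformly in the plant. Otherwise there would be plants $\mathcal A_l$, points $s_l$ in this set, and unit vectors $\xi_l$ with $(s_l-\mathcal A_l)\xi_l\to0$. By (9), $\xi_l$ is bounded in $H^2\times\mathbb C^d$. Along a subsequence, $s_l$ converges, $\xi_l$ converges weakly in that space and strongly in $C^1\times\mathbb C^d$, and the coefficients converge weakly in $L^2$. The limit is an eigenvector for a plant in $\mathcal P(M)$, which we have just excluded.

The contour integral for the semigroup now gives $\|e^{t\mathcal A}\|\le Ke^{-\omega t}$, which is (4). The same estimate holds on $\operatorname{dom}\mathcal A$, whose graph norms are uniformly equivalent by (9). Interpolation gives it on $H_0^1\times\mathbb C^d$. ∎

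## IV. Necessity of the Hyperbolicity Condition (Proof of Theorem 3)

In this section $s=k^2$ is real and positive. The matrix $\mu=\Sigma^{-1/2}$ is the principal root. It is real, as regular as $\Sigma$, and its eigenvalues have positive real part. Constants are independent of $k$ and of the parameter $\theta$ below.

We shall make solutions of (2) follow the first-order system

$$X'=(k\mu(x)+B(x))X,\qquad X(0)=I.\tag{10}$$

This is the square-root factorization behind the hyperbolic kernel equations of [1]. When (H) fails, uncertainty of a fixed size can make $X(1)$ perform a full turn, however large $k$ is. We show that no controller tolerates this.

### A. Twists and their realization by plants

Call a loop *essential* if it is not contractible in $GL_n(\mathbb R)$. Multiplication by constant invertible matrices preserves this property. Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $n\ge2$, the loop $\operatorname{diag}(e^{2\pi\theta J},I)$, $\theta\in[0,1]$, is essential, since it generates $\pi_1(SO(n))\ne0$.

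A *twist* consists of intervals $[a_k,b_k]$ and real matrices $B_{k,\theta}\in C^1([a_k,b_k])$, defined for all large $k$ and $\theta\in[0,1]$. The matrices are extended by zero and depend continuously on $(k,\theta)$ in $L^1$. Let $X_{k,\theta}$ be the corresponding solution of (10), and set

$$A_{k,\theta}=X_{k,0}(1)^{-1}X_{k,\theta}(1).$$

Two properties are required.

**(T1)** The interval $[a_k,b_k+1/k]$ lies in a fixed cell, $b_k-a_k\ge2/k$, and on $[a_k,b_k]$,

$$\|B_{k,\theta}\|+k^{-1}\|B_{k,\theta}'\|\le K(b_k-a_k)^{-1/2}.$$

**(T2)** We have $A_{k,1}=I+N_k$, with $N_k^2=0$ and $\operatorname{rank}N_k\le1$. The loop $\mathcal L_k$ that follows $A_{k,\theta}$ and returns to $I$ along the segment $I+tN_k$ is essential.

Let $\Omega(x)=e^{-2kx\mu(0)}$.

**Lemma 4.** *Given a twist, there are $k_0$ and $M_1$ with the following property. For $k\ge k_0$ and $\theta\in[0,1]$, some plant in $\mathcal P(M_1)$ has a matrix solution $\varphi_{k,\theta}$ of the differential equation in (2), at $s=k^2$, such that*

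$$\varphi_{k,\theta}=(I-\Omega)X_{k,\theta}\quad\text{outside }[a_k,b_k+1/k].\tag{11}$$

*Moreover, $Y[\varphi_{k,\theta}]\varphi_{k,\theta}(1)^{-1}\to0$ as $k\to\infty$, uniformly in $\theta$.*

*Proof.* We drop the indices. Let $\varrho(x)=1+(b-a)^{-1/2}\mathbf 1_{[a,b+1/k]}(x)$. Then $\|\varrho\|_{L^2}\le K$ and $\varrho\le K\sqrt k$.

We first remove the jumps of $X'$. Let $\psi(t)=t(1-t)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Set

$$\Psi=k^{-1}\big[\psi(k(x-b))B(b)-\psi(k(x-a))B(a)\big],\qquad\tilde X=(I+\Psi)X.$$

For large $k$, we have $\tilde X'=(k\mu+\tilde B)\tilde X$, where

$$\tilde B=\big[\Psi'+(I+\Psi)B+k(\Psi\mu-\mu\Psi)\big](I+\Psi)^{-1}.$$

At $a$ and $b$ the matrix $\Psi$ vanishes, and the jumps of $\Psi'$ cancel those of $B$. Thus $\tilde B$ is Lipschitz, and $\|\tilde B\|+\|\tilde B'\|/k\le K\varrho$.

Define $\varphi=(I-\Omega)\tilde X$, which satisfies (11). Since $\Omega$ commutes with $\mu(0)$, we have $\varphi'=kG\tilde X$ with

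$$G=\mu(I+\Omega)+G_1,\qquad G_1=-\Omega(\mu-\mu(0))-(\mu-\mu(0))\Omega+k^{-1}(I-\Omega)\tilde B.$$

The bound $\|\Omega\|\le Ke^{-\kappa kx}$ gives $k\|G_1\|+\|G_1'\|\le K\varrho$. It also shows that $\Omega\mu$ and $\mu(0)\Omega$ both equal $\mu\Omega+O(1/k)$. Hence

$$\varphi''=k\big[G'+G(k\mu+\tilde B)\big]\tilde X=k\big[k\mu^2(I-\Omega)+O(\varrho)\big]\tilde X.$$

The matrix $I+e^{-t\mu(0)}$ is invertible for all $t\ge0$ and tends to $I$ as $t\to\infty$. So $G^{-1}$ is uniformly bounded for large $k$. Since $\Sigma\mu^2=I$, the plant

$$\Lambda=0,\qquad\Phi=\big(k^2\varphi-(\Sigma\varphi')'\big)(\varphi')^{-1}$$

satisfies $\|\Phi(x)\|\le K\varrho(x)$. This proves the first claim.

For the second, let $\mathsf H(x)>0$ solve $\mu^{\top}\mathsf H+\mathsf H\mu=I$. Every vector solution $v$ of (10) satisfies

$$(v^{\top}\mathsf Hv)'\ge(\kappa k-K-K\|B\|)\,v^{\top}\mathsf Hv.$$

As $\|B\|_{L^1}\le K$, we get $\|X(x)X(1)^{-1}\|\le Ke^{-\kappa k(1-x)/2}$. All sensors lie in $[0,1)$, so the claim follows from (11). ∎

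### B. The topological obstruction

**Proposition 2.** *If a twist exists, the conclusion of Theorem 3 holds.*

*Proof. Choice of $M$.* We add some plants at the single value $k=k_0$. Fix a smooth function $\chi$ that passes from $1$ to $-1$ within a compact subinterval of the cell, with one zero, which is simple. For $S=\operatorname{diag}(\pm1)$, let $S(x)$ be obtained by replacing each entry $-1$ by $\chi(x)$.

Set $\tilde\varphi=\varphi_{k_0,\theta}S(x)$. Outside that subinterval, $\tilde\varphi$ solves the equation of the plant of Lemma 4. On the subinterval, $\varphi_{k_0,\theta}$ is invertible, and

$$\begin{bmatrix}\tilde\varphi\\\tilde\varphi'\end{bmatrix}=\begin{bmatrix}\varphi_{k_0,\theta}&0\\\varphi_{k_0,\theta}'&\varphi_{k_0,\theta}\end{bmatrix}\begin{bmatrix}S(x)\\S'(x)\end{bmatrix}$$

has a continuous left inverse $L(x)$, bounded uniformly in $\theta$. There we redefine

$$[\Lambda\ \ \Phi]=\big(k_0^2\tilde\varphi-(\Sigma\tilde\varphi')'\big)L.$$

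The resulting plant has $\tilde\varphi$ as a solution at $s=k_0^2$. Choose $M\ge M_1$ so that $\mathcal P(M)$ contains these plants for all $\theta$ and $S$. This choice does not involve any controller.

Suppose now that some linear controller leaves no real positive pole for any plant in $\mathcal P(M)$. For fixed $s>0$, $\det\Xi(s)$ is a continuous, real, nonvanishing function on the convex set $\mathcal P(M)$. It therefore has one sign on that set.

All solutions constructed at a given $k$ vanish at $x=0$ and have derivative $2k\mu(0)$ there. Inserting them in (3) only multiplies $\Xi$ by this common invertible factor. By (11), $\varphi_{k,\theta}$ equals $\varphi_{k,0}$ to the left of the twist and $\varphi_{k,0}A_{k,\theta}$ to its right. Thus (3) takes the form

$$\Xi_k^-+\Xi_k^+A_{k,\theta}.$$

Here $\Xi_k^-$ collects the sensors to the left, and $\Xi_k^+$ collects the remaining terms. Both are continuous in $k$. We examine the loops $\Xi_k^-+\Xi_k^+\mathcal L_k$.

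*The loops lie in $GL_n(\mathbb R)$.* On the part parametrized by $\theta$, this is the hypothesis. On the closing segment the determinant is affine in $t$, because $\operatorname{rank}N_k\le1$, and it has the same sign at both ends. Hence the loops for all $k\ge k_0$ are homotopic in $GL_n(\mathbb R)$.

*The loop is contractible for $k=k_0$.* The additional plants show that

$$\det(\Xi_{k_0}^-+\Xi_{k_0}^+AS)$$

has one strict sign for all $A=A_{k_0,\theta}$ and all $S=\operatorname{diag}(\pm1)$. As before, this extends to all $A\in\mathcal L_{k_0}$. The determinant is affine in each diagonal entry of $S$, so it keeps this sign when those entries range over $[-1,1]$. Taking $S=\tau I$, with $\tau$ decreasing from $1$ to $0$, contracts the loop to the point $\Xi_{k_0}^-$.

*The loop is essential for large $k$.* By Lemma 4 and the boundedness of $P^{-1}Q$,

$$P(k^2)^{-1}(\Xi_k^-+\Xi_k^+A)A^{-1}\varphi_{k,0}(1)^{-1}\to I$$

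uniformly over $A=A_{k,\theta}$. On the closing segment $A^{-1}=I-tN_k$, so the left side is affine in $t$ and the convergence holds there too. For large $k$ the loop is therefore homotopic to $P(k^2)\varphi_{k,0}(1)\mathcal L_k$, which is essential.

These three statements are contradictory. ∎

### C. Local forms when (H) fails

**Lemma 5.** *Under the assumptions of Theorem 3, there is an interval on which a real $C^2$ change of basis makes $\mu$ block diagonal, with one block of one of the following types.*

*(I) A $2\times2$ block $\alpha(x)I+\beta(x)J$, where $\beta$ may be zero.*

*(II) An analytic block $\alpha(x)I+\beta(x)\mathcal J+(x-x_*)^q\mu_*(x)$ near a point $x_*\in[0,1]$. Here $q\ge0$ is an integer, $N=\mu_*(x_*)$ is nilpotent and nonzero, and $\mathcal J$ is a constant skew-symmetric matrix, possibly zero, that commutes with $N$.*

*(III) A block $\operatorname{diag}(\mu_1,\mu_2)$ on a compact interval inside a cell, where $\mu_2-\mu_1$ takes both signs.*

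*Proof.* If $\Sigma$ is diagonal, the failure of (H) with $T=I$ gives (I) or (III). Assume then that $\Sigma$ is analytic.

Suppose that $\mu$ has a non-real eigenvalue somewhere. This persists on an interval, which we shrink so that the number of distinct eigenvalues is constant. The eigenvalue and its Riesz projection are then analytic. The real and imaginary parts of an analytic basis of its generalized eigenspace give a block $\alpha I+\beta\mathcal J+\mu_*$. Here $\mathcal J=\operatorname{diag}(J,\dots,J)$, and $\mu_*(x)$ is nilpotent and commutes with $\mathcal J$. If $\mu_*\equiv0$ we have (I). Otherwise we have (II) with $q=0$.

Suppose now that the spectrum is real throughout $[0,1]$, and fix $x_*$. If $\mu$ is not a scalar multiple of $I$ near $x_*$, write

$$\mu=\alpha I+(x-x_*)^q\mu_*,\qquad\operatorname{tr}\mu_*=0,\quad\mu_*(x_*)\ne0.$$

The spectrum of $\mu_*(x_*)$ is real by continuity. If it is a single point, then $\mu_*(x_*)$ is nilpotent and we have (II). Otherwise the Riesz projections of $\mu_*(x)$ split $\mu$ into smaller real-analytic blocks, and we repeat the argument on each.

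So either (II) occurs, or $\mu$ is analytically diagonalizable near every point. If two of the local eigenvalues are identical, we have (I). Otherwise the local eigenvalues and rank-one eigenprojections match on overlaps, and extend analytically to $[0,1]$. Analytic projections on an interval have analytic bases [18, Ch. II, §4.2], which provides a global $T$. Since (H) fails, (III) occurs. ∎

### D. Proof of Theorem 3

By Proposition 2, it suffices to construct a twist in each case of Lemma 5.

A change of basis $X=T\hat X$ on $[a_k,b_k]$ turns a coefficient $\hat B$ into $B=T\hat BT^{-1}+T'T^{-1}$, which preserves (T1). We may therefore work in the distinguished block and take $\hat B=0$ in the others. Let $\hat X_\theta$ be a fundamental matrix of that block, with $\hat X_\theta(a_k)$ independent of $\theta$. Then $A_{k,\theta}$ is conjugate, by a matrix independent of $\theta$, to

$$\operatorname{diag}\big(\hat X_0(b_k)^{-1}\hat X_\theta(b_k),\,I\big).\tag{12}$$

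*Case (I).* On a fixed interval $[a,b]$ inside a cell, take $\hat B=2\pi\theta J/(b-a)$. It commutes with the block, so (12) is $\operatorname{diag}(e^{2\pi\theta J},I)$.

*Case (II).* Let $\delta=k^{-1/(q+3/2)}$, so that $k\delta\to\infty$. Take $[a_k,b_k]=[x_*+\delta,x_*+2\delta]$, or $[1-2\delta,1-\delta]$ if $x_*=1$. Define

$$\gamma=k\int_{a_k}^{b_k}(\xi-x_*)^qd\xi,\qquad\tau(x)=\frac k\gamma\int_{a_k}^x(\xi-x_*)^qd\xi,$$

$$V(x)=\exp\Big(k\int_{a_k}^x(\alpha I+\beta\mathcal J)\Big).$$

Then $|\gamma|$ is comparable to $k\delta^{q+1}=\delta^{-1/2}$, and $\tau$ increases from $0$ to $1$ with $\tau'=O(\delta^{-1})$ and $\tau''=O(\delta^{-2})$. The matrix $V$ is a scalar multiple of an orthogonal matrix, and it commutes with $N$.

Choose a Jordan block $N_r$ of $N$ of size $r\ge2$. Let $H_\theta$ be the real companion matrix with eigenvalues $\pm2\pi\mathrm i(r+\theta)$ and $r-2$ further fixed eigenvalues. The latter are chosen distinct, in $2\pi\mathrm i\mathbb Z$, symmetric about zero, and of modulus less than $2\pi r$. Since $\operatorname{tr}H_\theta=0$, the matrix $H_\theta-N_r$ is strictly lower triangular. With $\Gamma=\operatorname{diag}(1,\gamma,\dots,\gamma^{r-1})$, we thus have

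$$\Gamma^{-1}H_\theta\Gamma=\gamma N_r+L_\theta,\qquad\|L_\theta\|\le K/|\gamma|\le K\delta^{1/2}.$$

Extend $L_\theta$ by zero to the other Jordan blocks, and set

$$\hat B=-k(x-x_*)^q(\mu_*(x)-N)+\tau'VL_\theta V^{-1}.$$

Both terms are $O(\delta^{-1/2})$, and their derivatives are $O(k\delta^{-1/2})$. So (T1) holds. Direct differentiation shows that

$$\hat X_\theta=V\exp\big(\tau(x)(\gamma N+L_\theta)\big)$$

is a fundamental matrix. Since $e^{H_0}=e^{H_1}=I$, (12) is a closed loop, conjugate to $\operatorname{diag}(e^{H_\theta},I)$.

The eigenvalues of $H_\theta$ are simple, so $e^{H_\theta}=W_\theta\operatorname{diag}(e^{2\pi\theta J},I)W_\theta^{-1}$ with $W_\theta$ real and continuous. Replacing $W_\theta$ by $W_{t\theta}$, $t\in[0,1]$, is a homotopy of loops to a fixed conjugate of the rotation loop. Thus (T2) holds with $N_k=0$.

*Case (III).* A primitive of $\mu_2-\mu_1$ is not monotone on the interval. After exchanging the two indices if necessary, we can choose primitives $\tau_i$ of $\mu_i$ and three disjoint intervals, ordered from left to right, on which $h=\tau_2-\tau_1$ is negative, positive and negative. Let $\chi_1,\chi_2,\chi_3$ be smooth steps from $0$ to $1$ across these intervals. With $t=2\theta-1$ and matrix units $E_{12},E_{21}$, set

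$$\hat X_\theta=\operatorname{diag}(e^{k\tau_1},e^{k\tau_2})(I-t\chi_3E_{21})(I+2t\chi_2E_{12})(I-t\chi_1E_{21}).$$

This is a fundamental matrix for

$$\hat B=-t(\chi_1'+\chi_3')e^{kh}E_{21}+2t\chi_2'e^{-kh}E_{12},$$

which satisfies (T1). To the right of the three intervals, the product of the last three factors is

$$\begin{bmatrix}1-2t^2&2t\\2t^3-2t&1-2t^2\end{bmatrix}\in SL_2(\mathbb R).$$

As $t$ runs from $-1$ to $1$, this matrix goes from $-I-2E_{12}$ to $-I+2E_{12}$. Hence the block in (12) ends at $I-4E_{12}$, as (T2) requires.

Close the path by the segment between its endpoints. The second column follows the parabola $(2t,1-2t^2)$ and returns along the line of height $-1$, so it winds once around the origin. Taking the second column is a homotopy equivalence from $SL_2(\mathbb R)$ to $\mathbb R^2\setminus\{0\}$. The loop is therefore homotopic to one full rotation, and (T2) holds.

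This proves Theorem 3, and with it Theorem 1. ∎

**Remark.** For diagonal or constant $\Sigma$, Theorem 1 also holds with $L^\infty$ balls in place of $L^2$ balls. In Cases (I) and (III) the interval is fixed, so the plants constructed above are uniformly bounded. For constant $\Sigma$, Case (II) has $q=0$ and $\mu_*\equiv N$, and the same construction works with $\delta$ fixed.

## V. Conclusion

For analytic or diagonal diffusion matrices and point sensors in $[0,1)$, one of them at $x=0$, we have determined when a linear time-invariant controller can stabilize (1) under arbitrarily large bounded uncertainty in advection and reaction. The answer is a slightly relaxed form of the ordering assumption of [1], imposed between consecutive sensors. The link found in [1] between parabolic and hyperbolic kernel equations thus has a counterpart that does not depend on the design method: hyperbolicity governs robust stabilizability.

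The controller (6) is explicit, but its order, about $m^{5\cdot6^{np-1}}$, and its gains are very large. Finding the least possible order and overshoot is open. The converse does not address adaptive or time-varying controllers, distributed measurements, or a flux sensor at the actuated end. For diffusion matrices that are neither analytic nor diagonal, only the sufficiency of (H) is claimed.
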